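# Dimension-count rank bounds for discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract** When a $p\times p$ matrix has a density and is adjusted using $n$ free parameters, a dimension count limits the corank that can be reached. We prove such bounds, with the same leading constant, for independent bounded integer data that put non-negligible mass on two consecutive values. For a sample covariance matrix with $Cp\log p\le N\le p^{O(1)}$ observations and $n\le p^{2-\gamma}$, the corank is with high probability at most $(1+o(1))\sqrt{2n}+1$, simultaneously for all adjustments with few large singular values. Hence Ledermann's bound holds up to $o(\sqrt p)$ for all factor analysis solutions with nonnegative unique variances. For a square matrix with independent entries, $n=o(p/\log^2p)$ of which are free, no restriction on the adjustment is needed, and for $n\le p^{1/100}$ the generic bound holds exactly. In particular, for $2\le k\le p^{1/200}$, a random zero-one matrix with high probability needs exactly $k^2$ changes to reach corank $k$.

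**Keywords** Semidefinite programming · Ledermann bound · Matrix completion · Matrix rigidity · Discrete random matrices · Small singular values

**Mathematics Subject Classification** 60B20 · 62H25 · 15A83 · 90C22

## 1 Introduction

Let $S$ be the sample covariance matrix of $N$ observations on $p$ variables, and let $\mathcal A$ map $\mathbb R^n$ linearly into the symmetric matrices. Shapiro [18] studies the statistical behaviour of the semidefinite program

$$\min_{x\in\mathbb R^n} c^\top x\quad\text{subject to}\quad S+\mathcal A(x)\succeq0 .\tag{1.1}$$

Such programs are used to reduce rank, and a basic question is how far this can go. Suppose that a data matrix $Z$ is replaced by $Z+X$, with $X$ in an affine space of dimension $n$, and put $k:=p-\operatorname{rank}(Z+X)$. For Lebesgue almost every $Z$ and all such $X$,

$$k(k+1)/2\le n\quad\text{(symmetric matrices)},\qquad k^2\le n\quad\text{(square matrices)}.\tag{1.2}$$

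See [18, Propositions 2, 5 and 7] and [1,3,17,19]. In factor analysis the first inequality is Ledermann's bound [10].

Test items and ratings, however, take finitely many values. The distribution of $Z$ is then carried by a set of measure zero, and (1.2) says nothing about it. We prove versions of (1.2) for such data.

Fix $b\ge2$. Call a random variable *regular* if it is integer valued, is bounded by $b$ in absolute value, and takes each of two consecutive integers with probability at least $1/b$. We consider three models. None requires identical distributions.

- **Model I.** $Z=S$ is computed from an $N\times p$ data matrix $Y$ with independent integer entries bounded by $b$ in absolute value. At least $N/b$ rows consist of regular entries, and $N\ge Cp\log p$ for a large constant $C=C(b)$.
- **Model II.** $Z$ is symmetric. Its entries on and above the diagonal are independent integers bounded by $b$ in absolute value, and those above the diagonal are regular.
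- **Model III.** $Z$ is a square matrix with independent regular entries.

In Models I and II, adjustments $X$ are symmetric and $m(k):=k(k-1)/2$. In Model III, $m(k):=k^2$. Put $\kappa:=1$ in Model I. In the other two models put $\kappa:=\sqrt p$ and $N:=1$. Finally, let $\ell:=\log(Np)$.

**Definition 1** A $p\times p$ matrix is *$L$-tame* if at most $p/L^2$ of its singular values exceed $L^3\kappa$.

The exceptional singular values may be arbitrarily large. Our main result, Theorem 2, states that if $C\ell\le L\le(p^2/n)^{1/82}$, then with high probability

$$m(k)\le(1+C\ell/L)\,n$$

for all $L$-tame $X$ in the given space. Tameness is automatic for factor analysis with nonnegative unique variances, and for completion problems with few free entries.

For $n=0$ the question is the singularity problem for discrete matrices [4,9]. Large deviations of the corank are treated in [7,15]. With free parameters, counting zero patterns of polynomials [14] gives $k=O(\sqrt{n\log p})$ in Models II and III. That argument needs no tameness, but it loses a logarithm.

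To obtain the constant in (1.2), we need the probability of $k$ small singular values with the correct exponent, in a form that survives a union bound over $X$. The closest result is Nguyen's [12]. It gives the exponents $(1-\gamma)k^2$ and $(1-\gamma)k^2/2$ for independent and symmetric entries, respectively. It does not allow a general shift $X$, and its additive error, at least $e^{-cp}$, is too large when $n$ is of order $p$. For independent entries, Dai, Su and Wang [5] reduce that error at the price of a smaller exponent. Theorem 1 below has exponent $m(k)$, allows tame shifts and covers sample covariance matrices. Its only exceptional event does not depend on $X$.

The proof builds on the least common denominator method of Rudelson and Vershynin [16]. Selecting many orthogonal structured vectors is an idea of Rudelson [15], and using a small set of coordinates to handle symmetry follows Vershynin [21]. Our rounding argument is of the type of Beck and Fiala [2] and plays the role of random rounding in [11]. The effect of large shifts on the least singular value is studied in [8].

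Section 2 analyses approximate null spaces, and Sect. 3 proves the rank bounds. Sections 4 and 5 apply them to factor analysis and matrix completion. Section 6 lists what remains open.

We write $[p]=\{1,\dots,p\}$, with $p\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A\bullet B=\operatorname{tr}(A^\top B)$. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{IJ}$, and $A_I$ consists of the rows in $I$. The letter $g$ denotes a standard Gaussian vector. Positive constants $c,C$ depend only on $b$ and may change from line to line. The data take finitely many values, so no questions of measurability arise.

## 2 Arithmetic structure of approximate null spaces

Throughout this section, fix a number $L$, an integer $k$ and a deterministic $L$-tame matrix $X$ such that

$$L\ge C\ell,\qquad 2\le k\le pL^{-40},\qquad \|X\|\le e^{2L},\tag{2.1}$$

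where $C$ is sufficiently large. Put $\nu:=\sqrt N$ and $\mu:=\max\{\nu,\sqrt p\}$. Let $\chi:=(N-1)/\nu$ in Model I and $\chi:=1$ otherwise, and define

$$W:=\chi Z,\qquad M:=\chi(Z+X).$$

We have $\operatorname{tr}S\le2b^2p$ in Model I and $\|Z\|_F\le bp$ in the other models. Thus $Z$ is always $L$-tame. By Weyl's inequalities and $\chi\kappa\le\mu$,

$$\text{every submatrix of }M\text{ has at most }2p/L^2\text{ singular values above }2L^3\mu.\tag{2.2}$$

Also $\|M\|\le e^{3L}/p$.

For real $x$ define

$$\varphi(x):=\min\{\operatorname{dist}(x,\nu\mathbb Z)^2,\mu^2/p\},\qquad \psi(x):=\min\{\operatorname{dist}(x,\nu\mathbb Z)^2,1\}.$$

Extend both functions to vectors and matrices by summing over entries. Then $\psi\le\varphi$, and $\sqrt\psi$ is 1-Lipschitz.

For $I\subset[p]$, let $\mathcal F_I$ be the $\sigma$-field generated by the columns of $Y$ indexed by $I$ in Model I, and by $Z_{II}$ in Model II.

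**Proposition 1** *In Models I and II there are events $\mathcal G_I\in\mathcal F_I$, all containing $\mathcal G:=\mathcal G_{[p]}$, such that $\mathbb P(\mathcal G)\ge1-e^{-p}$ and the following holds. For disjoint $I,J$ and $\Theta\in\mathbb R^{I\times J}$,*

$$\big|\mathbb E[e^{2\pi\mathrm i\,\Theta\bullet W_{IJ}}\mid\mathcal F_I]\big|\le e^{-c_0\varphi(\Theta)}\quad\text{on }\mathcal G_I,\tag{2.3}$$

*where $c_0=c_0(b)>0$. In Model III the same bound holds for all $I,J$, conditionally on the entries outside $I\times J$. In Models II and III, $\mathcal G$ can be taken to be the sure event.*

*Proof* A regular variable $\xi$ satisfies

$$|\mathbb Ee^{2\pi\mathrm ix\xi}|\le1-\tfrac2b(1-|\cos\pi x|)\le e^{-c\operatorname{dist}(x,\mathbb Z)^2}.\tag{2.4}$$

By independence, this settles Models II and III.

In Model I, let $\mathcal T$ index the regular rows. Let $\mathcal G_I$ be the event that, for all $\theta\in\mathbb R^I$ and $\alpha\in\mathbb R$,

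$$\sum_{t\in\mathcal T}\operatorname{dist}\Big(\sum_{i\in I}Y_{ti}\theta_i-\alpha,\mathbb Z\Big)^2\ge cN\min\{1,\operatorname{dist}(\theta,\mathbb Z^I)^2\}.\tag{2.5}$$

We can write

$$\Theta\bullet W_{IJ}=\sum_{j\in J}\sum_tY_{tj}\Big(\sum_{i\in I}Y_{ti}\Theta_{ij}/\nu-\alpha_j\Big),$$

where the centring terms $\alpha_j$ are $\mathcal F_I$-measurable. By (2.4) and (2.5), the left side of (2.3) is at most

$$\exp\Big(-c\sum_{j\in J}\min\Big\{N,\sum_{i\in I}\operatorname{dist}(\Theta_{ij},\nu\mathbb Z)^2\Big\}\Big)\le e^{-c\varphi(\Theta)}.$$

It remains to estimate $\mathbb P(\mathcal G)$. By periodicity, take $\theta\in[-\frac12,\frac12]^p$, and put $r:=\min\{1,\|\theta\|\}$. Let $y$ be a regular row, let $y'$ be an independent copy, and let $V:=(y-y')^\top\theta$. By (2.4), $\mathbb E\cos2\pi V\le e^{-c\|\theta\|^2}$. Hence

$$\mathbb E\operatorname{dist}(V,\mathbb Z)^2\ge cr^2,\qquad \mathbb E\operatorname{dist}(V,\mathbb Z)^4\le\min\{1,\mathbb EV^4\}\le Cr^4.$$

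The Paley–Zygmund and triangle inequalities give $\mathbb P\{\operatorname{dist}(y^\top\theta-\alpha,\mathbb Z)\ge cr\}\ge c$ for every fixed $\alpha$.

Form $\lfloor|\mathcal T|/2\rfloor$ disjoint pairs $(y,\tilde y)$ of regular rows. By Chernoff's bound, with probability at least $1-e^{-cN}$, at least $cN$ pairs satisfy

$$\operatorname{dist}((y-\tilde y)^\top\theta,\mathbb Z)\ge cr.\tag{2.6}$$

Apply this on a $(c'/p)$-net of the part of the cube where $\|\theta\|\ge1/(4b\sqrt p)$, with $c'$ small. The net has at most $(Cp^{3/2})^p$ points, so the total failure probability is at most $e^{-p}$.

Since $\|y-\tilde y\|\le2b\sqrt p$, inequality (2.6) extends, with a smaller constant, to that whole part of the cube. It extends to the remaining $\theta$ by scaling, because $|(y-\tilde y)^\top\theta|\le\frac12$ when $\|\theta\|\le1/(4b\sqrt p)$. The triangle inequality within each pair now gives (2.5) for all $\alpha$. □

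We pass from characteristic functions to probabilities by Gaussian smoothing. Since $\mathbb E_ge^{2\pi\mathrm i\omega g^\top v}=e^{-2\pi^2\omega^2\|v\|^2}$, every random vector $V$ satisfies

$$\mathbb P\{\|V-y\|\le\rho\}\le e^{2\pi^2\omega^2\rho^2}\,\mathbb E_g\big|\mathbb E_Ve^{2\pi\mathrm i\omega g^\top V}\big|\tag{2.7}$$

for all fixed $y$ and $\omega,\rho>0$.

**Proposition 2** *If $\|B\|\le1$, then $\mathbb Ee^{-c_0\psi(Bg)}\le e^{-c\|B\|_F^2}$.*

*Proof* Let $f(g):=\psi(Bg)$. The coordinates of $Bg$ have variance at most one, and $\psi(x)=x^2$ for $|x|\le\frac12$. Therefore $\mathbb Ef\ge c\|B\|_F^2$. Since $\sqrt f$ is 1-Lipschitz, $\|\nabla f\|^2\le4f$ almost everywhere.

We use Herbst's argument. Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le2\mathbb E\|\nabla u\|^2$ of [6] to $u=e^{-\lambda f/2}$. For $H(\lambda):=\log\mathbb Ee^{-\lambda f}$ it gives $\lambda H'-H\le-2\lambda^2H'$. Thus $(1+2\lambda)H(\lambda)/\lambda$ is nonincreasing for $\lambda>0$. Its limit at zero is $-\mathbb Ef$. Take $\lambda=c_0$. □

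Set

$$T:=kL^4,\qquad h:=\lceil k^2L^{34}/p\rceil,\qquad R:=L^7\mu\sqrt{T/p}.\tag{2.8}$$

By (2.1), we have $h\le k$, $T\le pL^{-36}$ and $L^7\sqrt T\le R\le\mu L^{-11}$. The obstruction to using (2.3) comes from long vectors on which $\psi$ is small.

**Definition 2** A matrix $\Theta=[\theta_1,\dots,\theta_h]$ is a *resonant frame of size $D$* if

1. its columns are orthogonal, with $D\le\|\theta_a\|\le2D$ and $\psi(\theta_a)\le T$;
2. every $\theta$ in its column space with $R\le\|\theta\|<D$ satisfies $\psi(\theta)>T$.

Write $M^I:=M_{II}$ in Models I and II, and $M^I:=M_{I,[p]}$ in Model III. For the next two propositions, fix $I_0\subset[p]$ with $|I_0|\ge p-k$, and fix $D\in[R,e^L]$. Let $\mathcal B(I_0,D)$ be the event that some resonant frame of size $D$ satisfies $\|M^{I_0}\theta_a\|\le1$ for all $a$.

Let $\Pi(\beta)$ be the number of $z\in\mathbb Z^p$ with $\|z\|_1\le\beta p$. For $u>0$,

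$$\Pi(\beta)\le e^{u\beta p}\Big(\frac{1+e^{-u}}{1-e^{-u}}\Big)^p.$$

Taking $u=1/(1+\beta)$ and $u=\log L$, respectively, gives

$$\Pi(\beta)\le(C(1+\beta))^p,\qquad \Pi(4/L^2)\le e^{Cp/L}.\tag{2.9}$$

**Proposition 3** *Let $\sqrt{T/p}\le\eta\le D$ and $\tau:=L^3\mu\eta$. There is a deterministic set $\mathcal N$ of vectors with*

$$|\mathcal N|\le e^{Cp/L}\,\Pi\Big(\frac{4D}{\nu\sqrt p}\Big)\,\Pi\Big(\frac{\sqrt{T/p}}{\eta}\Big)\tag{2.10}$$

*and the following property. Whenever $\Theta$ witnesses $\mathcal B(I_0,D)$, some matrix $\Theta'$ with columns in $\mathcal N$ satisfies*

$$\|\Theta'-\Theta\|\le2\eta\sqrt p,\qquad \|M^{I_0}\Theta'\|_F\le3\tau\sqrt{ph}.\tag{2.11}$$

*Proof* Let $\mathcal N$ consist of vectors of the following form. At most $3p/L^2$ exceptional coordinates belong to $e^{-3L}\mathbb Z\cap[-4e^L,4e^L]$. The others equal $\nu z_j+\eta w_j$, where $z,w$ are integer vectors with

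$$\|z\|_1\le4D\sqrt p/\nu,\qquad \|w\|_1\le\sqrt{pT}/\eta.$$

There are at most $e^{Cp/L}$ choices for the positions and values of the exceptional coordinates. This gives (2.10).

Let $F$ be the span of the right singular vectors of $M^{I_0}$ with singular values above $2L^3\mu$. By (2.2), $\dim F\le2p/L^2$. We round the columns of $\Theta$ in turn, using perturbations $u_1,\dots,u_h$.

For column $a$, let $E$ be the set of coordinates at distance more than one from $\nu\mathbb Z$. Then $|E|\le T$. Outside $E$, write $(\theta_a)_j=\nu z_j+f_j$, with $\nu z_j$ a nearest lattice point. Since $|\nu z_j|\le2|(\theta_a)_j|$, the vector $z$ obeys the required bound. Also $\sum_j|f_j|\le\sqrt{pT}$.

For each $j\notin E$, choose a closed interval containing $f_j$ whose endpoints are consecutive multiples of $\eta$. Consider the vectors $u$ that vanish on $E$, keep each $f_j+u_j$ in its interval, and satisfy

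$$u\perp F,\qquad u\perp u_1,\dots,u_{a-1},\qquad \sum_{j\notin E}|f_j+u_j|=\sum_{j\notin E}|f_j|.$$

The last condition is affine on the chosen box. These vectors therefore form a polytope, and it contains zero. Let $u_a$ be a vertex. There are at most $\dim F+h$ equations, so all but at most $\dim F+h$ of the numbers $f_j+(u_a)_j$ are endpoints of their intervals.

Declare the remaining coordinates, together with $E$, exceptional. Their number is at most $3p/L^2$. Rounding them in $\theta_a+u_a$ to the grid $e^{-3L}\mathbb Z$ gives $\theta'_a\in\mathcal N$.

The vectors $u_a$ are orthogonal and have length at most $\eta\sqrt p$. The final rounding changes the matrix by at most $pe^{-3L}\le\eta\sqrt p$ in norm. This proves the first inequality in (2.11). Since $u_a\perp F$ and $\|M\|\le e^{3L}/p$,

$$\|M^{I_0}\theta'_a\|\le1+2\tau\sqrt p+1\le3\tau\sqrt p,$$

which proves the second. □

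The space $F$ depends on the data, but the set $\mathcal N$ does not. This is what allows very large singular values in $M$.

**Proposition 4** *We have $\mathbb P(\mathcal G\cap\mathcal B(I_0,D))\le e^{-cph}$.*

*Proof* Put

$$\eta:=\begin{cases}D/(\mu L^5),&D\le\nu\sqrt p/L^2,\\ \sqrt{T/p},&D>\nu\sqrt p/L^2.\end{cases}$$

Because $D\ge R$, Proposition 3 applies, and $2\eta\sqrt p\le D/2$.

We take a union bound over those $\Theta'\in\mathcal N^h$ that lie within $2\eta\sqrt p$ of some resonant frame of size $D$. For each of them fix one such frame $\Theta$, deterministically. The singular values of $\Theta'$ lie in $[D/2,3D]$.

Let $J$ be a deterministic set of row indices of $\Theta'$, and put $I:=I_0\setminus J$. The rows of $M^{I_0}\Theta'$ indexed by $I$ equal $W_{IJ}\Theta'_J$ plus a term that is fixed by the conditioning in Proposition 1. Hence (2.3) and (2.7) give

$$\mathbb P\big(\mathcal G\cap\{\|M^{I_0}\Theta'\|_F\le3\tau\sqrt{ph}\}\big)\le e^{C\omega^2\tau^2ph}\,q^{|I|},\qquad q:=\mathbb Ee^{-c_0\varphi(\omega\Theta'_Jg)},\tag{2.12}$$

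where $g\in\mathbb R^h$.

*Case 1: $D\le\nu\sqrt p/L^2$.* Take $\omega:=1/(3D)$, and let $J$ index the $\lceil p/2\rceil$ longest rows of $\Theta'$. Then

$$|I|\ge p/3,\qquad \|\omega\Theta'_J\|\le1,\qquad \|\omega\Theta'_J\|_F^2\ge h/72.$$

Proposition 2 gives $q\le e^{-ch}$. Since $\omega\tau=1/(3L^2)$, the probability in (2.12) is at most $e^{-cph}$. Both arguments of $\Pi$ in (2.10) are at most $4/L^2$. Thus $|\mathcal N|^h\le e^{Cph/L}$, and the union bound finishes this case.

*Case 2: $D>\nu\sqrt p/L^2$.* Take $\omega:=1/\tau$, and note that $\tau\ge L^3\sqrt T$. We shall find $J$ with $|J|\le3p/L^2+h$ such that

$$q\le q_0^h,\qquad q_0:=\frac{CL^{10}\nu T}{D\sqrt h}.\tag{2.13}$$

Observe that $q_0\ge e^{-L}$. Also,

$$\|(\Theta'-\Theta)g\|/\tau\le2T/\tau\le\sqrt T/2\qquad\text{if }\|g\|\le\sqrt T.\tag{2.14}$$

Split the expectation defining $q$ into three regions.

(a) The region $\|g\|>\sqrt T$ has probability at most $2^{h/2}e^{-T/4}\le e^{-Lh}$.

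(b) Suppose that $\|g\|\le\sqrt T$ and $\|\Theta g\|/\tau\ge R$. Since $\|\Theta g\|/\tau<D$, Definition 2 gives $\psi(\Theta g/\tau)>T$. By (2.14), $\psi(\Theta'g/\tau)\ge T/4$.

Choose a random set $J_1$ by retaining each coordinate independently with probability $L^{-2}$. Each summand of $\psi$ is at most one, so in this region

$$\mathbb E_{J_1}e^{-c_0\psi(\Theta'_{J_1}g/\tau)}\le e^{-cT/L^2}=e^{-ckL^2}.$$

Integrate over $g$ and apply Markov's inequality twice. This yields a fixed $J_1$ with $|J_1|\le3p/L^2$ such that, for every $J\supset J_1$, the region contributes at most $3e^{-ckL^2}\le e^{-Lh}$.

(c) Suppose that $\|g\|\le\sqrt T$ and $\|\Theta g\|/\tau<R$. Then $\|g\|<R\tau/D$. In Models II and III we have $R\tau=L^{10}T$. The volume bound for a ball shows that this region has probability at most $(CL^{10}T/(D\sqrt h))^h$. In these models take $J:=J_1$.

In Model I, (2.14) shows that each coordinate $x$ of $\Theta'g/\tau$ satisfies $|x|\le2R\le\nu/2$. Therefore

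$$\varphi(x)=\min\{x^2,\nu^2/p\}\ge\frac{x^2}{4L^{14}T}.$$

By the Cauchy–Binet formula, some set $J_0$ of $h$ rows satisfies

$$|\det\Theta'_{J_0}|\ge(D/2)^h\binom ph^{-1/2}\ge\Big(\frac{D\sqrt h}{4\sqrt p}\Big)^h.$$

Take $J:=J_0\cup J_1$. The region then contributes at most

$$\int_{\mathbb R^h}\exp\Big(-\frac{c\|\Theta'_{J_0}y\|^2}{L^{14}T\tau^2}\Big)dy\le\frac{(CL^7\tau\sqrt T)^h}{|\det\Theta'_{J_0}|}\le\Big(\frac{CL^{10}\nu T}{D\sqrt h}\Big)^h.$$

This proves (2.13) in all three models.

Now $|I|\ge p-4p/L^2$ and $q_0\ge e^{-L}$, so (2.12) is at most $(Cq_0)^{ph}$. By (2.9) and (2.10), $|\mathcal N|\le(CL^2D/(\nu\sqrt p))^p$. The union bound is therefore at most

$$\Big(\frac{CL^{12}T}{\sqrt{ph}}\Big)^{ph}\le(C/L)^{ph},$$

where we used $T=kL^4$ and $\sqrt{ph}\ge kL^{17}$. □

## 3 Rank bounds

We first estimate the probability of many small singular values for one adjustment. The event $\mathcal G$ from Proposition 1 does not depend on $X$, $k$ or $L$.

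**Theorem 1** *Consider any of Models I–III. Let $L\ge1$ and $2\le k\le pL^{-40}$. For every deterministic $L$-tame $X$ with $\|X\|\le e^{2L}$,*

$$\mathbb P\big(\mathcal G\cap\{Z+X\text{ has at least }k\text{ singular values}\le e^{-L}\}\big)\le\big((Np)^Ce^{-L}\big)^{m(k)}.\tag{3.1}$$

*Proof* The bound is trivial unless (2.1) holds, so we use the notation of Sect. 2. Put

$$\varepsilon:=\nu e^{-L},\qquad \rho:=2\varepsilon\sqrt p,\qquad s:=\lfloor2L\rfloor(h-1)\le2k/L^5.$$

On the event in (3.1), $M$ has at least $k$ singular values at most $\varepsilon$.

*Removing resonant directions.* For $|I|\ge p-k$, let $K_I$ be the span of the eigenvectors of $(M^I)^\top M^I$ with eigenvalues at most $\varepsilon^2$. For as long as possible, choose a shortest vector $\theta\in K_I$ that is orthogonal to those already chosen and satisfies

$$R\le\|\theta\|\le1/\varepsilon,\qquad \psi(\theta)\le T.$$

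Let $K'_I$ be the orthogonal complement in $K_I$ of the chosen vectors. By construction,

$$\psi(\theta)>T\quad\text{for all }\theta\in K'_I\text{ with }R\le\|\theta\|\le1/\varepsilon.\tag{3.2}$$

The chosen lengths are nondecreasing. They lie in at most $\lfloor2L\rfloor$ intervals $[D,2D)$, where $D=2^iR\le e^L$. If more than $s$ vectors are chosen, then $h$ consecutive ones have lengths in the same interval. By minimality of the first of these, they form a resonant frame, and it witnesses $\mathcal B(I,D)$. Proposition 4 gives

$$\mathbb P\big(\mathcal G\cap\{\dim K'_I<\dim K_I-s\}\big)\le2Le^{-cph}.\tag{3.3}$$

*Exposing one new row.* Fix $j\notin I$. In Models I and II, let $\xi:=M_{I,\{j\}}$, condition on $\mathcal F_I$, and suppose that $\mathcal G_I$ holds. In Model III, let $\xi$ be the transpose of row $j$ of $M$, and condition on the rows in $I$.

Suppose that $\dim K'_I\ge r$, where $1\le r\le k$. Let $U$ have $r$ orthonormal columns in $K'_I$. Apply (2.7) with $\omega=1/\rho$, and then use Proposition 1 and (3.2). The conditional probability that $\|U^\top\xi\|\le\rho$ is at most

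$$C\Big(\mathbb P\{\|g\|<\rho R\}+e^{-c_0T}+\mathbb P\{\|g\|>2\sqrt p\}\Big)\le C\big((\rho R)^r+2e^{-Lk}\big)\le\delta^r,\tag{3.4}$$

where $\delta:=(Np)^Ce^{-L}$. We may assume that $e^{-L}\le\delta<1$.

*Choosing the rows to expose.* Let $K$ be a $k$-dimensional space on which $\|M^\top v\|\le\varepsilon\|v\|$. In a basis matrix of $K$, choose a $k\times k$ minor of largest absolute value. By Cramer's rule, we obtain indices $j_1,\dots,j_k$ and a basis $v_1,\dots,v_k$ of $K$ such that $\|v_a\|\le\sqrt p$, and $v_a$ equals one at $j_a$ and zero at the other chosen indices. There are at most $p^k$ possible sequences of indices. Fix one of them.

In Models I and II, put $I_a:=[p]\setminus\{j_{a+1},\dots,j_k\}$. The span of $v_1,\dots,v_a$ is supported on $I_a$, so the minimax principle gives $\dim K_{I_a}\ge a$. The coordinates of $Mv_{a+1}$ in $I_a$ satisfy

$$\big\|M^{I_a}(v_{a+1})_{I_a}+M_{I_a,\{j_{a+1}\}}\big\|\le\varepsilon\sqrt p.$$

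Since $M^{I_a}$ is symmetric, the projection of $M_{I_a,\{j_{a+1}\}}$ onto $K_{I_a}$ has length at most $\rho$.

For $s<a<k$, let $\mathcal E_a$ be the event that $\mathcal G_{I_a}$ holds, that $\dim K'_{I_a}\ge a-s$, and that this projection has length at most $\rho$. Then $\mathcal E_a\in\mathcal F_{I_{a+1}}$, and (3.4) gives $\mathbb P(\mathcal E_a\mid\mathcal F_{I_a})\le\delta^{a-s}$. Outside the exceptional events in (3.3), all the $\mathcal E_a$ must occur. This has probability at most

$$\delta^{(k-s)(k-s-1)/2}\le\delta^{m(k)-ks}.$$

In Model III, put $I:=[p]\setminus\{j_1,\dots,j_k\}$. The matrix $M^I$ has $p-k$ rows and $p$ columns, so $\dim K_I\ge k$. For every unit vector $\theta\in K_I$,

$$|(M\theta)_{j_a}|=|v_a^\top M\theta-(v_a)_I^\top M^I\theta|\le\rho.$$

The $k$ deleted rows are independent given the others. Outside the exceptional event in (3.3), inequality (3.4) bounds the probability by $\delta^{k(k-s)}=\delta^{m(k)-ks}$.

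In every model, the left side of (3.1) is therefore at most

$$p^k\big(2kLe^{-cph}+\delta^{m(k)-ks}\big).$$

Since $ph\ge k^2L^{34}$, the first term in parentheses is at most $e^{-Lm(k)}$. Since $m(k)\ge k^2/4$ and $s\le2k/L^5$, we have $\delta^{-ks}\le e^{m(k)}$. Finally, $p^k\le p^{2m(k)}$. These estimates give (3.1). □

We now let the adjustment depend on the data. We allow a family of spaces, so that the positions of free entries may depend on the data as well.

**Theorem 2** *Consider any of Models I–III. Let $n\ge1$, and let $\mathcal X$ be a deterministic union of at most $p^{2n}$ affine spaces of matrices, each of dimension at most $n$. There is $C_1=C_1(b)$ with the following property. If*

$$C_1\ell\le L\le(p^2/n)^{1/82},$$

*then, with probability at least $1-p^{-n}-e^{-p}$, every $L$-tame $X\in\mathcal X$ satisfies*

$$m\big(p-\operatorname{rank}(Z+X)\big)\le\Big(1+\frac{C_1\ell}{L}\Big)n.\tag{3.5}$$

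*Proof* The set of tame matrices is unbounded, so we approximate their resolvents. Put $\widehat X:=X$ in Models I and II. In Model III put

$$\widehat X:=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}.$$

Let $\Gamma(X):=(\widehat X+\mathrm i\,\mathrm{Id})^{-1}$, and let $\zeta:=ce^{-L}/p^2$ with $c$ small.

Parameterize one of the affine spaces by $\mathbb R^n$. The real and imaginary parts of the entries of $\Gamma(X)$ lie in $[-1,1]$. They are ratios of real polynomials of degree at most $4p$, with a common positive denominator. Comparing them with all multiples of $\zeta/(4p)$ in $[-1,1]$ amounts to taking the signs of at most $Cp^3/\zeta$ polynomials.

By [13,22], a list of $u\ge n$ real polynomials of degree at most $d$ in $n$ variables realizes at most $(Cdu/n)^n$ sign vectors in $\{-,0,+\}^u$. Our comparisons thus divide the space into at most $(Cp^4/\zeta)^n$ classes. Within each class, resolvents differ by at most $\zeta$ in norm.

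From every class containing a tame matrix, choose one and truncate its singular values at $1/\zeta$. In the symmetric models, retain the signs of the eigenvalues. Truncation preserves tameness and changes the resolvent by at most $2\zeta$. Doing this for all the spaces gives a deterministic set $\mathcal X'$ of at most $(Cp^8e^L)^n$ tame matrices, each of norm at most $e^{2L}$. Every tame $X\in\mathcal X$ has some $X'\in\mathcal X'$ with

$$\|\Gamma(X)-\Gamma(X')\|\le3\zeta.$$

Suppose that a complex vector $v$ satisfies $(\widehat Z+\widehat X)v=0$. Put $w:=(\mathrm i\,\mathrm{Id}-\widehat Z)v$ and $v':=\Gamma(X')w$. Then $v=\Gamma(X)w$, and

$$\|v'-v\|\le3\zeta(1+\|Z\|)\|v\|,\qquad (\widehat Z+\widehat X')v'=(\widehat Z-\mathrm i\,\mathrm{Id})(v'-v).$$

Since $\|Z\|\le2b^2p$, the linear map $v\mapsto v'$ is injective, and $\|(\widehat Z+\widehat X')v'\|\le e^{-L}\|v'\|$. Hence, if $Z+X$ has corank at least $k$, then $Z+X'$ has at least $k$ singular values at most $e^{-L}$. In Model III, the dilation doubles both counts.

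Let $k$ be the least positive integer with $m(k)>(1+C_1\ell/L)n$. Then $2\le k\le4\sqrt n\le pL^{-40}$. By Theorem 1, the probability that $\mathcal G$ holds and (3.5) fails is at most

$$\exp\Big(n(L+C\ell)-n(L-C\ell)(1+C_1\ell/L)\Big).$$

For large $C_1$, this is at most $e^{-n\ell}\le p^{-n}$. Adding $\mathbb P(\mathcal G^c)$ completes the proof. □

*Remark 1* Fix $\gamma>0$, and suppose that $n\le p^{2-\gamma}$ and $N\le p^{O(1)}$. With $L=p^{\gamma/82}$, Theorem 2 bounds the corank at all $L$-tame points of (1.1) by $(1+o(1))\sqrt{2n}+1$.

The leading constant is optimal over linear structures. Leave a $k\times k$ principal block free, so that $n=k(k+1)/2$, and subtract its generalized Schur complement in $S$. The resulting $X$ satisfies $0\preceq-X\preceq S$, so it is feasible and tame. The matrix $S+X$ has corank at least $k$.

*Remark 2* Tameness cannot be omitted from Theorem 1. Let $Z$ be uniform on the zero-one matrices, and let $X$ be diagonal with $k$ zeros and all other diagonal entries $e^{2L}$. With probability $2^{-k^2}$, the corresponding $k\times k$ block of $Z$ vanishes. When $L/\log p$ is large, $Z+X$ then has $k$ singular values below $e^{-L}$. We do not know whether tameness is needed in Theorem 2.

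## 4 Factor analysis

A factor analysis solution is a diagonal matrix $\Psi$ with $S-\Psi\succeq0$. Its number of factors is $\operatorname{rank}(S-\Psi)$. For continuously distributed $S$, this number is almost surely at least Ledermann's bound [17], which equals $p-\sqrt{2p}+O(1)$.

**Theorem 3** *Consider Model I with $N\le p^A$, where $A$ is fixed and $p$ is sufficiently large. With probability at least $1-2e^{-p}$, every diagonal $\Psi$ with $S-\Psi\succeq0$ and $\operatorname{tr}\Psi\ge0$ satisfies*

$$\operatorname{rank}(S-\Psi)\ge\frac{2p+1-\sqrt{8p+1}}2-C_{A,b}\,p^{20/41}\log p.\tag{4.1}$$

*Proof* We have $\Psi_{ii}\le S_{ii}\le2b^2$. Together with $\operatorname{tr}\Psi\ge0$, this gives $\sum_i|\Psi_{ii}|\le4b^2p$. Hence $-\Psi$ is $L$-tame for $L:=p^{1/82}$. Theorem 2 with $n=p$ bounds the corank by $1+\sqrt{2p(1+C_1\ell/L)}$, which implies (4.1). □

The trace condition holds for every solution with nonnegative unique variances. It also holds for the unconstrained minimum trace solution studied in [18], because $\Psi=0$ is feasible.

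*Remark 3* Theorem 3 applies to dependent items by conditioning. Suppose that bounded integer responses are independent given the subjects' latent scores, and that at least $N/b$ subjects have regular conditional responses. The conditional distribution then belongs to Model I. For example, this holds with probability tending to one in the Rasch model with bounded item difficulties and independent normal abilities. Thus an exact factor decomposition of the sample needs $p-(1+o(1))\sqrt{2p}$ or more factors, although one latent variable generated the dependence.

## 5 Matrix completion

Suppose now that $n$ entries of $Z$ may be replaced freely. In Model II the replacements are symmetric, and we count entries on or above the diagonal. Their positions may be chosen after $Z$ is observed. A fixed pattern of missing entries is a special case.

**Theorem 4** *Consider Model II or III, with $p\to\infty$ and $n=n(p)\ge1$. Each of the following statements holds with probability tending to one, simultaneously for all matrices $Z'$ obtained by replacing at most $n$ entries. Here $k:=p-\operatorname{rank}Z'$.*

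1. *If $n\le p^{1/100}$, then $m(k)\le n$.*
2. *If $n=o(p/\log^2p)$, then $m(k)\le(1+o(1))n$.*
3. *If $n\le p^{2-\gamma}$, then $m(k)\le(1+o(1))n$ for those $Z'$ with $\|Z'\|_F\le Ap$, where $A,\gamma>0$ are fixed.*

*Proof* There are at most $p^{2n}$ sets of $n$ positions, and each defines a space of dimension $n$. The difference $X:=Z'-Z$ has rank at most $2n$.

For the first two statements, take

$$L:=\min\{\sqrt{p/(2n)},\,p^{1/82}\}.$$

Every such $X$ is then tame, $L/\log p\to\infty$, and $L^{82}\le p^2/n$. Theorem 2 gives the second statement. If $n\le p^{1/100}$, then $n\log p/L\to0$. The first statement follows because $m(k)$ is an integer.

For the third statement, take $L:=p^{\gamma/82}$. At most $(A+b)^2p/L^6$ singular values of $X$ exceed $L^3\sqrt p$. Thus $X$ is tame, and Theorem 2 applies. □

In Model III, write $r=\operatorname{rank}Z'$, and let $\mathfrak m=p^2-n$ be the number of retained entries. The first statement becomes $r(2p-r)\ge\mathfrak m$. This is exactly the generic bound [18, (5.12)].

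*Remark 4* The *rigidity* of a matrix at rank $p-k$ is the least number of entries that must be changed to make its real rank at most $p-k$. Valiant [20] observed that it never exceeds $k^2$, and that generic matrices attain this value.

Apply Theorem 4 with $n=k^2-1$. For $2\le k\le p^{1/200}$, a uniform zero-one matrix has rigidity exactly $k^2$ with probability tending to one. For $k\to\infty$ with $k=o(\sqrt p/\log p)$, the second statement gives rigidity $(1-o(1))k^2$. Neither conclusion restricts the size of the changes.

Some upper limit on $k$ is necessary, since changing at most half of the entries makes any zero-one matrix constant.

## 6 Conclusion

The dimension counts (1.2) remain valid to leading order for the discrete models considered here, provided that the adjustment is tame and $(p^2/n)^{1/82}$ is much larger than $\log(Np)$. The numerical exponents have not been optimized, and the estimates are not intended for small $p$.

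Several questions remain. In the symmetric models we do not use the randomness of the diagonal entries of the Schur complements. This replaces $k(k+1)/2$ by $k(k-1)/2$ and costs one unit of rank. We have not treated diagonal adjustments with many very large entries, or completion with a positive proportion of the entries missing. Finally, the first bound in (1.2) is only a necessary condition for the nondegeneracy assumed in the limit theory of [18]. We do not know whether nondegeneracy itself holds with high probability for discrete samples of polynomial size.
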